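# The Price of Undoing Memorization: An Inverse-Square Law for Retraining Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that can memorize its exceptions has little reason to abandon a spurious rule. A common remedy is to train again, using the predictions of earlier models to reweight examples or shift logits. We determine how much $T$ such training runs can achieve in the worst case.

We study linear models whose inputs contain a bounded signal, separable with margin $\gamma$, and Gaussian example-specific features of total variance $\mu$. Each run exactly minimizes a convex function of the training logits with weight decay, and the inputs are accessed only through the predictions of trained models. When the example-specific features have high enough dimension and the signal norm lies in an explicit range, the best achievable worst-case test error from $n\ge10T$ examples is

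$$\Theta\!\left(\min\Big\{1,\ \frac{\mu}{\gamma^2\,n\,T^2}\Big\}\right).$$

The lower bound allows full group annotations and unlimited held-out data for evaluation. In this setting, two-stage methods therefore improve on a single run by at most a constant factor in the worst case. The upper bound is attained by an accelerated variant of memorization-aware training that knows $\mu$ and uses no annotations.

## 1 Introduction

Kepler did not get from the circle to the ellipse in one correction. He fitted an orbit for Mars to a few of Tycho Brahe's observations, confronted it with others, and fitted again, working through several ovals on the way. The unused observations told him when he was wrong. They did not tell him how many more attempts he would need.

Robust learning follows a similar routine, usually with two attempts. A first model exposes the examples on which a spurious rule fails, and a second model is trained with those examples emphasized (Liu et al., 2021; Pezeshki et al., 2024). Bayat et al. (2024) explain why such help is needed. Empirical risk minimization (ERM) can fit minority examples through their example-specific features, after which nothing in the loss favors the invariant rule. Their memorization-aware training (MAT) uses held-out predictions to shift the logits of the second model.

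Their theory concerns the failure of ERM, and their evidence for MAT is empirical. This leaves a basic question about the whole approach: *how much memorization can $T$ training runs undo, if each run may use the held-out predictions of all earlier runs?*

For linear models, the answer depends on one ratio. Memorizing an example costs about $1/\mu$ in squared weight norm, while the invariant rule costs up to $1/\gamma^2$. Thus about

$$\kappa=\mu/\gamma^2$$

exceptions can be memorized for the price of the rule. We show that $T$ runs reduce this number to order $\kappa/T^2$, and no further. Our contributions are the following.

- *A lower bound for all black-box retraining.* We consider adaptive, randomized procedures whose runs exactly solve convex problems with weight decay. For each one, there is a task with $O(T)$ spurious features on which a minority of order $\kappa/T^2$ training examples is classified almost at chance (Theorem 2.4). This requires at least $T$ minority examples in expectation, and a signal norm of order $\gamma T^{3/2}$. It holds even if every spurious attribute is annotated.

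- *An optimal form of memorization-aware training.* We remove the memorized part of each logit, use the remainder as a shift, and add momentum across runs. When the example-specific features are nearly orthogonal, the test error is $O(\kappa/(nT^2))$ plus the usual margin bound for the signal alone (Theorem 3.1). This holds for every task with margin $\gamma$, whatever its groups and spurious features.

The difficulty in the lower bound is that a run solves an arbitrary convex problem to infinite precision, so it cannot be replaced by a few gradient steps. We instead compute exactly how a run changes the posterior distribution of the task.

## 2 The Interplay between Memorization and Retraining

**Problem Setup and Preliminaries.** We observe $n$ independent examples $(x_i,y_i)$ with $y_i\in\{\pm1\}$, and $X$ is the matrix with rows $x_i^\top$. Norms are Euclidean for vectors and operator norms for matrices. The following setup keeps the example-specific features of Sagawa et al. (2020b) and Bayat et al. (2024), and allows any bounded signal with a margin.

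**Setup 2.1 (Tasks).** Fix $\gamma,R,\mu>0$ and $d\ge n$. A *task* is a distribution of pairs $(z,y)$, with $z$ in a Euclidean space of any finite dimension, for which some $w^*$ with $\|w^*\|\le1/\gamma$ satisfies

$$\|z\|\le R\quad\text{and}\quad y\langle w^*,z\rangle\ge1\qquad\text{almost surely.}$$

The input is $x=(z,\epsilon)$, where $\epsilon\sim\mathcal N(0,\frac{\mu}{d}I_d)$ is independent of $(z,y)$. Examples may also carry annotations, such as a group or the values of attributes. We write $\kappa=\mu/\gamma^2$.

The signal $z$ contains both core and spurious features. The vector $w^*$ is an invariant rule, correct on every group.

**Definition 2.2 ($T$-run procedures).** In run $t=1,\dots,T$, the procedure chooses a closed proper convex function $\Phi_t:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and trains

$$v_t=\arg\min_v\ \Phi_t(Xv)+\tfrac12\|v\|^2 .\tag{1}$$

It does not see the vectors $z_i$. It sees the parameters of Setup 2.1, the labels and the annotations. It also sees the logits of each trained model on the training set and on an unlimited labeled, annotated held-out sample. Its choices may be randomized and may depend measurably on everything seen so far. Its final classifier is any measurable function of $\langle v_1,x\rangle,\dots,\langle v_T,x\rangle$.

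The strength of weight decay is absorbed into $\Phi_t$. One run covers regularized ERM, the max-margin classifier and the GroupDRO objective (Sagawa et al., 2020a). It also covers any reweighting, subsampling, relabeling, logit shift or logit rescaling of a convex loss.

When each stage is trained to its minimizer, Just Train Twice (Liu et al., 2021) uses two runs, and MAT with $J$ cross-fitted auxiliary models uses $J+1$. A gradient step is a run with linear $\Phi_t$. Methods that stop early or intervene during training are covered only by counting their steps as runs.

### 2.1 Memorization Limits What a Run Can Reveal

The hard tasks have one core feature and $k$ spurious features, placed along unknown directions.

**Setup 2.3 (Spurious features in an unknown basis).** Let $b_0,\dots,b_k$ be a basis of $\mathbb R^{k+1}$, and let $0<q\le\frac12$. Independently draw a uniform label $y$, a vector $g\sim\mathcal N(0,I_k)$, and a coin that shows heads with probability $q$. The example belongs to the *minority* if the coin shows heads and $\|g\|^2\le100k$. Otherwise it belongs to the *majority*. Set

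$$z=y\,b_0+\sum_{j=1}^k a_j b_j,\qquad a=\begin{cases}(y,\dots,y)&\text{in the majority,}\\ g&\text{in the minority.}\end{cases}$$

The annotations are the group and the whole vector $a$.

The minority has probability between $0.99q$ and $q$; the truncation only keeps $z$ bounded. Because the $b_j$ form a basis, some linear function of $z$ equals $y$ on both groups.

**Illustrative Scenarios.**

1. ***Without example-specific features, one run suffices.*** If $x=z$, the max-margin classifier has expected error $O(R^2\log n/(\gamma^2n))$ on every task (Lemma B.1).

2. ***With example-specific features, every loss is flattened.*** Suppose the $\epsilon_i$ are exactly orthogonal, with squared norm $\mu$. Minimizing (1) over their weights leaves a problem on the signal alone, in which $\Phi_t$ is replaced by
$$f\mapsto\min_{f'}\ \Phi_t(f')+\frac{\|f'-f\|^2}{2\mu}.$$
This function has curvature at most $1/\mu$, whatever $\Phi_t$ is. Weights and shifts can change where the loss pushes the model, but they cannot restore its curvature.

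**Theoretical Analysis.** The next theorem turns this limit on curvature into a limit on all retraining. Its proof is in Appendix A.

**Theorem 2.4.** *There are universal constants $c_*,C_*>0$ with the following property. Let $T\ge1$, $n\ge10$, $d\ge100n$ and $0<q\le\frac12$. Suppose that one of the following holds:*

1. *$k=2T+3$, $\ R\ge C_*\gamma T^{3/2}$, and $T\le qn\le c_*\kappa/T^2$;*
2. *$k=T$, $\ R\ge C_*\gamma T^{2}$, and $n\le c_*\kappa/T^4$.*

*Then for every $T$-run procedure there is a basis for which Setup 2.3 is a task of Setup 2.1, and on which the procedure has expected test error at least $0.45$ on the minority.*

Case 1 gives the sharp dependence on $T$. Case 2 says that when the whole training set is cheap to memorize, $T$ spurious features already defeat every $T$-run procedure. This is consistent with the success of MAT on two spurious features in Bayat et al. (2024), where the features occupy separate coordinates.

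For the proof we draw a Gaussian basis, so that its rescaled Gram matrix is a Wishart matrix. A run fixes one product of this matrix with a vector, and multiplies the posterior density of the remaining entries by a Jacobian. The Jacobians together can be exponentially large. However, the curvature bound makes them grow more slowly than the Wishart density decays. A correlation inequality then shows that the procedure cannot rule out a nearly singular matrix. This uncertainty is incompatible with having isolated the core feature.

## 3 Accelerated Memorization-Aware Training

### 3.1 Shifting the Logits after Removing Their Memorized Part

A trained model has the form $v=\sum_j\alpha_jx_j$. Its logit on example $i$ contains the term $\alpha_i\|\epsilon_i\|^2\approx\mu\alpha_i$, which would be absent on a fresh copy of the example. Subtracting this term gives a surrogate for the held-out logit without another run. Algorithm 1 subtracts all but a fraction $T^{-2}$ of it.

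> **Algorithm 1: Accelerated MAT**
>
> **Input:** the training set, the variance $\mu$, and the number of runs $T$.
>
> Initialize models $w_{-1}=w_0=0$ and surrogate held-out logits $h_{-1}=h_0=0\in\mathbb R^n$.
>
> For $t=1,\dots,T$:
>
> - Extrapolate, with $\theta_t=\frac{t-2}{t+1}$:
> $$\bar w=w_{t-1}+\theta_t(w_{t-1}-w_{t-2}),\qquad \bar h=h_{t-1}+\theta_t(h_{t-1}-h_{t-2}).$$
> - Train with shifted logits:
> $$v_t=\arg\min_v\ \frac1{2\mu}\sum_{i=1}^n\big(1-y_i(\bar h_i+\langle v,x_i\rangle)\big)_+^2+\frac12\|v\|^2.$$
> - Compute the residuals $r_i=y_i\big(1-y_i(\bar h_i+\langle v_t,x_i\rangle)\big)_+$.
> - Update $w_t=\bar w+v_t$ and $h_t=\bar h+Xv_t-(1-T^{-2})\,r$.
>
> **Output:** the classifier $x\mapsto\operatorname{sign}\langle w_T,x\rangle$.

**Interpretation.** Optimality of $v_t$ gives $r_i=\mu\alpha_i$, so the residual is the memorized part of the logit. The algorithm uses only labels and training logits, and $w_T$ is a linear combination of the $v_t$. It is therefore a $T$-run procedure.

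The algorithm takes from MAT the idea of shifting by predictions free of memorization. It differs in its loss, in how it obtains those predictions, and in keeping the earlier models in the final classifier. For $T=1$ it is ERM with the squared hinge loss and weight decay.

**Theorem 3.1.** *There is a universal constant $C$ such that, for $n\ge2$, $T\ge1$ and $d\ge100nT^4$, Algorithm 1 satisfies on every task of Setup 2.1*

$$\mathbb E\,\Pr\big(y\langle w_T,x\rangle\le0\big)\ \le\ \frac Cn\left(\frac{\kappa}{T^2}+\frac{R^2\log n}{\gamma^2}\right).$$

*Consequently, on every group of probability at least $q$, the expected error is at most this bound divided by $q$.*

The second term is the margin bound that applies without example-specific features. The first is the remaining price of memorization. The proof is in Appendix B.

## 4 Retraining: Once, Twice, and Many Times

The two theorems match whenever the signal is large enough to contain the hard tasks and the memorization term dominates.

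**Corollary 4.1.** *Take $C_*$ large enough that $c_*C_*^2\ge1$. Suppose that*

$$n\ge10T,\qquad d\ge100nT^4,\qquad C_*^2\gamma^2T^3\le R^2\le\frac{\mu}{T^2\log n}.$$

*Then, with or without annotations and up to universal constants,*

$$\inf_{T\text{-run procedures}}\ \sup_{\text{tasks}}\ \mathbb E[\text{test error}]\ \asymp\ \min\Big\{1,\frac{\kappa}{nT^2}\Big\}.$$

*Proof.* The upper bound follows from Theorem 3.1, since $R^2\log n/\gamma^2\le\kappa/T^2$. For the lower bound, take $q=\min\{\frac12,c_*\kappa/(nT^2)\}$. The assumptions give $n/2\ge T$ and $c_*\kappa/T^2\ge T^3$, so $qn\ge T$. Case 1 of Theorem 2.4 then gives overall error at least $0.45\cdot0.99\,q$. ∎

**Once.** In this range, ERM with the squared hinge loss is optimal among one-run procedures up to a constant. Even with annotations, no choice of weights, shifts or convex loss improves the worst-case order $\kappa/n$.

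**Twice.** The same order holds for any fixed number of runs. A second stage can be decisive on a particular task. It cannot give more than a constant-factor improvement over all tasks with a given margin, however well its held-out predictions are calibrated.

**Many times.** Consider a group with $qn$ expected examples, where $qn$ is well above $R^2\log n/\gamma^2$ but well below $\kappa$. Under the conditions of the two theorems, order

$$\sqrt{\kappa/(qn)}$$

runs are necessary in the worst case, and sufficient, to reach a small constant error on that group. Retraining thus substitutes for minority data at a quadratic rate.

For example, let $T\to\infty$ with $\gamma=1$, $R=C_*T^{3/2}$, $q=0.1$, $qn=T^4$, $\kappa=T^6/c_*$ and $d=T^9$. Every $T$-run procedure has minority error at least $0.45$ on some task of Setup 2.3. Algorithm 1 with a constant multiple of $T$ runs has minority error at most $0.01$ on all of them. Without example-specific features, one run would have vanishing minority error.

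## 5 Related Work

**Memorization and Spurious Correlations.** Sagawa et al. (2020b), Puli et al. (2023) and Bayat et al. (2024) study how example-specific features let ERM retain a spurious rule. Zhai et al. (2023) show that generalized reweighting can inherit the implicit bias of ERM. In Gaussian mixtures with known groups, suitably adjusted losses succeed (Behnia et al., 2022; Lai and Muthukumar, 2024). The closest negative result is that of Wald et al. (2023). They rule out linear classifiers that interpolate with a margin, in a model where a two-stage method succeeds. Theorem 2.4 places no condition on the training fit, and it covers their two-stage method.

**Training More than Once.** Just Train Twice, XRM (Pezeshki et al., 2024) and MAT guide a final model with auxiliary predictions. Li et al. (2023) observe that mitigating one shortcut can amplify another. We are not aware of an earlier tight bound relating the number of training runs to the cost of memorization.

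**Oracle Lower Bounds.** Our proof builds on Braverman et al. (2020). They show that adaptive matrix-vector products leave a Wishart Schur complement, whose smallest eigenvalue remains uncertain. Lemma A.1 and Proposition A.2 extend this approach to exact convex solves, where the multiplied vector itself depends on the unknown matrix and the remainder is no longer Wishart. The Jacobian that appears is of the kind familiar from the Kac–Rice formula.

Woodworth and Srebro (2016) and Carmon et al. (2020) prove lower bounds for proximal and ball oracles of given functions. Here the procedure designs a new objective for every run. The scale $T\approx(R/\gamma)^{2/3}$ in Theorem 2.4 also appears in the lower bound of Kornowski and Shamir (2025) for finding a linear separator with deterministic matrix-vector queries.

**Undoing Implicit Regularization.** The equivalence between orthogonal extra coordinates and squared slack penalties is classical (Freund and Schapire, 1999). High-dimensional noise likewise acts as a ridge penalty, which negative regularization can offset (Kobak et al., 2020; Tsigler and Bartlett, 2023; Zhao, 2026). Algorithm 1 achieves such an offset through ordinary regularized runs. Its momentum is the accelerated proximal point method of Güler (1992), analyzed as in Beck and Teboulle (2009). Frostig et al. (2015) use this method to remove explicit regularization, and Lu et al. (2020) add momentum to boosting.

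## 6 Conclusion

For linear models with nearly orthogonal example-specific features, and in the range of Corollary 4.1, $T$ training runs divide the worst-case price of memorization by order $T^2$. Held-out predictions and group annotations cannot improve this rate, and an accelerated form of MAT attains it.

The lower bound concerns procedures that access the inputs only through runs of the form (1). It does not restrict methods that inspect the inputs, change the representation, or use a different penalty. We have not optimized the constants. Whether a similar law holds for networks that learn their features remains open.

# Appendix

## A Proof of Theorem 2.4

### A.1 Standard Facts

Let $W_m$ denote $AA^\top$, where $A$ is an $m\times m$ matrix of independent standard Gaussians.

**(F1)** For an $r\times l$ standard Gaussian matrix, the operator norm exceeds $\sqrt r+\sqrt l+t$ with probability at most $e^{-t^2/2}$. If $r\le l$, the smallest singular value is below $\sqrt l-\sqrt r-t$ with at most the same probability (Davidson and Szarek, 2001). The norm has mean at most $\sqrt r+\sqrt l$ and variance at most one, so its second moment is at most $2r+2l+1$.

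**(F2)** The matrix $W_m$ has density proportional to $\det(Y)^{-1/2}e^{-\operatorname{tr}Y/2}$ on positive definite matrices $Y$. It is distributed as $O\operatorname{diag}(\lambda)O^\top$, where $O$ is Haar orthogonal and independent of the eigenvalues $0<\lambda_1<\dots<\lambda_m$. These have density proportional to $\prod_i\lambda_i^{-1/2}e^{-\lambda_i/2}\prod_{i<j}(\lambda_j-\lambda_i)_+$ (Muirhead, 1982).

**(F3)** This eigenvalue density is log-supermodular. Hence $\mathbb E[f(\lambda)g(\lambda)]\ge\mathbb Ef(\lambda)\,\mathbb Eg(\lambda)$ for all nonnegative, coordinatewise nonincreasing $f$ and $g$ (Dykstra and Hewett, 1978; Karlin and Rinott, 1980).

**(F4)** The exact density of the smallest eigenvalue (Edelman, 1988) gives

$$\lim_{x\downarrow0}\frac{\Pr(\lambda_{\min}(W_m)\le x^2)}{x}=\chi_m:=\frac{\sqrt2\,\Gamma(\frac{m+1}2)}{\Gamma(\frac m2)}.$$

The number $\chi_m$ is the mean norm of a standard Gaussian vector in $\mathbb R^m$, so $\sqrt{2m/\pi}\le\chi_m\le\sqrt m$.

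**(F5)** For $p\ge2$, a coordinate of a uniform unit vector in $\mathbb R^p$ lies in $[-\delta,\delta]$ with probability at most $\delta\sqrt{2p/\pi}$.

We call a finite convex function $\Psi$ *$\Lambda$-smooth along a subspace $U$* if $u\mapsto\Psi(\beta+u)-\frac\Lambda2\|u\|^2$ is concave on $U$ for every $\beta$. When $U$ is the whole space, this is equivalent to $\Psi$ having a $\Lambda$-Lipschitz gradient.

### A.2 The Posterior after One Exact Solve

Call a random positive definite matrix $Y$ *$\rho$-dominated* if it has a density

$$\det(Y)^{-1/2}\,e^{-\rho\operatorname{tr}Y}\,\varphi(Y),$$

where $\varphi\ge0$ satisfies $\varphi(Y+\Delta)\le\varphi(Y)$ for all $\Delta\succeq0$. The matrix $W_m$ is $\frac12$-dominated. A $\rho$-dominated matrix is also $\rho'$-dominated for every $\rho'\le\rho$.

For nonzero $c\in\mathbb R^m$, let $Q_c$ be an $m\times(m-1)$ matrix whose columns form an orthonormal basis of $c^\perp$. We choose it so that $\mathbb R^m\setminus\{0\}$ splits into finitely many Borel pieces, on each of which $Q_c$ agrees with a smooth choice defined on an open neighborhood.

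**Lemma A.1.** *Let $Y$ be an $m\times m$ $\rho$-dominated matrix, with $m\ge2$. Let $\psi$ be convex, with a $\Lambda$-Lipschitz gradient and $\nabla\psi(0)\ne0$. Let $u$ be the unique solution of $u=-Y\nabla\psi(u)$, and put $c=-\nabla\psi(u)$. Then $\langle u,c\rangle>0$ and*

$$Y=\frac{uu^\top}{\langle u,c\rangle}+Q_cY'Q_c^\top,\tag{2}$$

*where, conditionally on $u$, the $(m-1)\times(m-1)$ matrix $Y'$ is $(\rho-\Lambda)$-dominated.*

*Proof.* The vector $u$ is the unique minimizer of $\psi(u)+\frac12u^\top Y^{-1}u$. If $c=0$, then $u=0$ and $\nabla\psi(0)=0$, which is excluded. Hence $\langle u,c\rangle=c^\top Yc>0$. By Cauchy–Schwarz, $Y-Ycc^\top Y/(c^\top Yc)$ is positive semidefinite with kernel spanned by $c$. This gives (2) with $Y'\succ0$.

Conversely, write $c(u)=-\nabla\psi(u)$, and take any $u$ with $\langle u,c(u)\rangle>0$ and any $Y'\succ0$. Then (2) defines a positive definite $Y$ with $Yc(u)=u$. Thus $(u,Y')\mapsto Y$ is a bijection onto the positive definite matrices. On each piece used to define $Q_c$, it is the restriction of a locally Lipschitz map. By the area formula (Evans and Gariepy, 1992), the density of $(u,Y')$ is the density of $Y$ times the absolute Jacobian of this map.

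For almost every $u$, the Hessian $H=\nabla^2\psi(u)$ exists and satisfies $0\preceq H\preceq\Lambda I$. Differentiating $Yc(u)=u$ gives

$$(dY)\,c=(I+YH)\,du.$$

When $du=0$, equation (2) gives $Q_c^\top(dY)Q_c=dY'$. Therefore the linear map

$$(du,dY')\mapsto\big((dY)c,\ Q_c^\top(dY)Q_c\big)$$

is block triangular, with determinant $\det(I+YH)$. The linear map $D\mapsto(Dc,Q_c^\top DQ_c)$ on symmetric matrices is invertible, and its absolute determinant depends only on $\|c\|$. So the Jacobian is $\det(I+YH)$ times a function of $u$ alone.

Equation (2) also gives

$$\det Y=\frac{\langle u,c\rangle}{\|c\|^2}\det Y',\qquad\operatorname{tr}Y=\frac{\|u\|^2}{\langle u,c\rangle}+\operatorname{tr}Y'.$$

The conditional density of $Y'$ given $u$ is thus proportional to

$$\det(Y')^{-1/2}\,e^{-(\rho-\Lambda)\operatorname{tr}Y'}\cdot\varphi(Y)\cdot\Big[\det(I+YH)\,e^{-\Lambda\operatorname{tr}Y'}\Big].$$

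Increasing $Y'$ in the positive semidefinite order increases $Y$ by some $\Delta\succeq0$, and increases $\operatorname{tr}Y'$ by $\operatorname{tr}\Delta$. The factor $\varphi(Y)$ does not increase. Neither does the bracket, because concavity of $\log\det$ gives

$$\log\det\big(I+H^{1/2}(Y+\Delta)H^{1/2}\big)-\log\det\big(I+H^{1/2}YH^{1/2}\big)\le\operatorname{tr}(H\Delta)\le\Lambda\operatorname{tr}\Delta.\qquad∎$$

### A.3 Adaptive Solves Cannot Isolate a Coordinate

Let $M$ be distributed as $W_p$, and let $e_0$ be the first coordinate vector of $\mathbb R^p$. A *query* is a differentiable convex function $\Psi_t:\mathbb R^p\to\mathbb R$. Its *answer* is the unique pair satisfying

$$\beta_t=Mc_t,\qquad c_t=-\nabla\Psi_t(\beta_t).\tag{3}$$

Each query may depend on the earlier answers and on a random seed independent of $M$.

**Proposition A.2.** *Suppose that $L$ queries are made, where $1\le L<p$, and put $m=p-L$. Assume that $\Psi_t$ is $\Lambda_t$-smooth along $\{c_1,\dots,c_{t-1}\}^\perp$, for fixed numbers $\Lambda_t\ge0$ with $\sum_t\Lambda_t\le\frac14$. Then $V=\operatorname{span}(\beta_1,\dots,\beta_L)$ satisfies, for every $\delta>0$,*

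$$\Pr\big(\operatorname{dist}(e_0,V)<\delta\big)\le\delta\,p\,\sqrt{2/m}.$$

*Proof.* **Step 1: the posterior remains dominated.** We construct increasing $\sigma$-fields $\mathcal F_t$, containing the seed and the first $t$ answers, together with decompositions

$$M=M_t+P_tY_tP_t^\top$$

that have the following properties:

- $M_t$ is $\mathcal F_t$-measurable, positive semidefinite, and of rank at most $t$.
- $P_t$ is $\mathcal F_t$-measurable, and its $p-t$ columns are orthonormal and orthogonal to $c_1,\dots,c_t$.
- Given $\mathcal F_t$, the matrix $Y_t$ is $(\frac12-\sum_{j\le t}\Lambda_j)$-dominated.

Start from $M_0=0$, $P_0=I$ and $Y_0=M$. Given $\mathcal F_t$, define

$$\psi(u)=\min_v\ \Psi_{t+1}(M_t^{1/2}v+P_tu)+\tfrac12\|v\|^2.\tag{4}$$

This function is finite and convex. The function $\psi(u)-\frac12\Lambda_{t+1}\|u\|^2$ is an infimum of concave functions, so it is concave. Hence $\nabla\psi$ is $\Lambda_{t+1}$-Lipschitz.

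Set $u=Y_tP_t^\top c_{t+1}$ and $v=M_t^{1/2}c_{t+1}$. Then $\beta_{t+1}=M_t^{1/2}v+P_tu$. By (3), $v$ satisfies the optimality condition in (4), so it is the unique minimizer there. This has two consequences. First, $u$ and $\mathcal F_t$ determine the answer. Second, $\nabla\psi(u)=-P_t^\top c_{t+1}$, and therefore $u=-Y_t\nabla\psi(u)$.

If $\nabla\psi(0)\ne0$, apply Lemma A.1 conditionally on $\mathcal F_t$, with $c=P_t^\top c_{t+1}$. Let $\mathcal F_{t+1}$ be generated by $\mathcal F_t$ and $u$, and set

$$M_{t+1}=M_t+\frac{P_tuu^\top P_t^\top}{\langle u,c\rangle},\qquad P_{t+1}=P_tQ_c,\qquad Y_{t+1}=Y'.$$

All three properties are preserved.

If $\nabla\psi(0)=0$, uniqueness gives $u=0$. The answer is then already $\mathcal F_t$-measurable, and $P_t^\top c_{t+1}=0$. In this case we make the same update with a fixed nonzero linear function in place of $\psi$, which only reveals additional information.

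It follows that, given $\mathcal F_L$, the $m\times m$ matrix $Y_L$ is $\frac14$-dominated.

**Step 2: the matrix may still be nearly singular.** The conditional law of $Y_L$ has a density $\varphi$ with respect to the law of $2W_m$, and $\varphi$ is nonincreasing in the positive semidefinite order. Its average over Haar eigenvectors is a coordinatewise nonincreasing function of the eigenvalues, with mean one. By (F2) and (F3),

$$\Pr(\lambda_{\min}(Y_L)\le x^2\mid\mathcal F_L)\ge\Pr(\lambda_{\min}(W_m)\le x^2/2).$$

We next check that $\lambda_{\min}(M)\le\lambda_{\min}(Y_L)$. The kernel of $M_L$ has dimension at least $m$. The map $P_L^\top$ is injective on it because $M\succ0$, and so maps it onto $\mathbb R^m$. Choose $v$ in this kernel such that $P_L^\top v$ is a unit bottom eigenvector of $Y_L$. Then $\|v\|\ge1$ and $v^\top Mv=\lambda_{\min}(Y_L)$, as required. Hence

$$\Pr(\lambda_{\min}(M)\le x^2\mid\mathcal F_L)\ge\Pr(\lambda_{\min}(W_m)\le x^2/2).\tag{5}$$

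**Step 3: success would constrain the bottom eigenvector.** For $K>0$, let $\mathcal S_K$ be the event that some $c\in\operatorname{span}(c_1,\dots,c_L)$ satisfies $\|c\|\le K$ and $\|Mc-e_0\|<\delta$. The answers determine $M$ on this span, so $\mathcal S_K\in\mathcal F_L$.

Let $v_{\min}$ be a unit bottom eigenvector of $M$. On $\mathcal S_K\cap\{\lambda_{\min}(M)\le x^2\}$,

$$|\langle v_{\min},e_0\rangle|\le\delta+|\langle v_{\min},Mc\rangle|\le\delta+Kx^2.$$

By (F2), $v_{\min}$ is uniform up to sign and independent of $\lambda_{\min}(M)$. We bound the probability of the intersection from below by (5) and from above by (F5):

$$\Pr(\mathcal S_K)\,\Pr(\lambda_{\min}(W_m)\le x^2/2)\le(\delta+Kx^2)\sqrt{2p/\pi}\ \Pr(\lambda_{\min}(W_p)\le x^2).$$

Divide by $x$ and let $x\downarrow0$. By (F4),

$$\Pr(\mathcal S_K)\le\sqrt2\,\delta\sqrt{2p/\pi}\,\frac{\chi_p}{\chi_m}\le\delta p\sqrt{2/m}.$$

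The events $\mathcal S_K$ increase to $\{\operatorname{dist}(e_0,V)<\delta\}$ as $K\to\infty$, which completes the proof. ∎

### A.4 Final Step: From Solves to Training Runs

**The random task.** Put $p=k+1$ and $\vartheta=0.01$. Let $m=p-T-2=p/2$ in case 1, and $m=p-T=1$ in case 2. Define

$$\delta=\frac{\vartheta\sqrt m}{\sqrt2\,p},\qquad\eta=\vartheta\delta,\qquad s=\frac{\gamma}{\vartheta\eta}.$$

Then $s^2=O(\gamma^2T)$ in case 1 and $s^2=O(\gamma^2T^2)$ in case 2.

Draw a $p\times p$ standard Gaussian matrix $A$ with rows $A_0,\dots,A_k$. Use the basis $b_0=s\eta A_0$ and $b_j=sA_j$ for $j\ge1$. Thus

$$z=sA^\top\zeta,\qquad\zeta=(\eta y,a),\qquad\|\zeta\|^2\le100p.$$

The vector $w^*=A^{-1}e_0/(s\eta)$ satisfies $\langle w^*,z\rangle=y$. The quantity $1/\|A^{-1}e_0\|$ is the distance from $A_0$ to the span of the other rows, so it is distributed as $|\mathcal N(0,1)|$. Together with (F1), this shows that the event

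$$\mathcal A=\{\|A^{-1}e_0\|\le1/\vartheta,\ \ \|A\|\le5\sqrt p\}$$

has probability at least $1-2\vartheta$. On $\mathcal A$ we have $\|w^*\|\le1/\gamma$, and $\|z\|\le50sp\le R$ if $C_*$ is large enough. So every $A\in\mathcal A$ defines a task of Setup 2.1.

**Each run is a query.** Let $G$ and $E$ have rows $\zeta_i^\top$ and $\epsilon_i^\top$, and put $N=EE^\top$, which is almost surely invertible. Condition on the labels, annotations and example-specific features of all training and held-out examples. These are independent of $A$.

Write a model as $v=(v_z,v_\epsilon)$ and put $\beta=Av_z$, so that $Xv=sG\beta+Ev_\epsilon$. Minimizing (1) over $v_\epsilon$ leaves the objective $\Psi_t(Av_z)+\frac12\|v_z\|^2$, where

$$\Psi_t(\beta)=\min_{f\in\mathbb R^n}\ \Phi_t(f)+\tfrac12(f-sG\beta)^\top N^{-1}(f-sG\beta).$$

This function is finite and convex. Subtracting $\frac12s^2\beta^\top G^\top N^{-1}G\beta$ leaves an infimum of affine functions, which is concave. Hence $\Psi_t$ is differentiable, and it is $\Lambda$-smooth along any subspace $U$, with

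$$\Lambda=\frac{s^2\,\|G|_U\|^2}{\lambda_{\min}(N)}.\tag{6}$$

The optimality condition is $v_z=A^\top c_t$ with $c_t=-\nabla\Psi_t(\beta_t)$. This is (3) with $M=AA^\top$. Given the conditioning, $\beta_t$ determines $v_\epsilon$, and therefore every observed logit $s\langle\beta_t,\zeta\rangle+\langle v_\epsilon,\epsilon\rangle$. The whole procedure can thus be simulated with $T$ queries.

**The queries are smooth enough.** By (F1), $d\ge100n$ and $n\ge10$, we have $\lambda_{\min}(N)\ge\mu/2$ with probability at least $1-\vartheta$.

In case 1, we first make two additional queries $\Psi(\beta)=-\langle c,\beta\rangle$, with $c=e_0$ and $c=(0,1,\dots,1)$. These are $0$-smooth. Let $U$ be the orthogonal complement of these two vectors. The majority rows of $G$ vanish on $U$. On $U$, the minority rows act as a subset of the rows of a standard Gaussian matrix with $k$ columns and $\operatorname{Bin}(n,q)$ rows. By (F1) and $qn\ge T$,

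$$\mathbb E\|G|_U\|^2\le2qn+2k+1\le13qn.$$

So $\|G|_U\|^2\le1300qn$ with probability at least $1-\vartheta$. On these events, (6) gives $T\Lambda=O(qnT^2/\kappa)$.

In case 2, we make no additional queries and take $U=\mathbb R^p$. Since $\|G\|^2\le100pn$, equation (6) gives $T\Lambda=O(nT^4/\kappa)$.

In both cases $T\Lambda\le\frac14$ if $c_*$ is small enough. The events used for this bound do not involve $A$, so Proposition A.2 applies conditionally on them. It shows that $\operatorname{dist}(e_0,V)<\delta$ with probability at most $\vartheta$. A union bound gives

$$\Pr\big(\mathcal A\cap\{\operatorname{dist}(e_0,V)\ge\delta\}\big)\ge1-5\vartheta.$$

**The logits say little about a minority label.** Suppose that $\operatorname{dist}(e_0,V)\ge\delta$. Then every $\beta=(\beta^{(0)},\beta')\in V$ satisfies $\|\beta'\|\ge\delta|\beta^{(0)}|$, and hence $\eta|\beta^{(0)}|\le\vartheta\|\beta'\|$. So $\beta'\mapsto\eta\beta^{(0)}$ is a well-defined linear functional of norm at most $\vartheta$. There is therefore a vector $\xi\in\mathbb R^k$ with $\|\xi\|\le\vartheta$ such that

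$$\langle\beta,\zeta\rangle=\langle\beta',\,a+y\xi\rangle\qquad\text{for all }\beta\in V.$$

On a fresh example, all $T$ logits are thus functions of $a+y\xi$ and the independent noise $\epsilon$.

If $a$ were standard Gaussian and independent of $y$, every classifier based on these quantities would have error at least $\Pr(\mathcal N(0,1)>\vartheta)\ge\frac12-\frac\vartheta2$. On the minority, truncation changes the law of $(a,y)$ from this one by at most $\vartheta$ in total variation. The minority error is therefore at least $0.485$.

We conclude that $\mathbb E[\mathbf 1_{\mathcal A}\cdot\text{minority error}]\ge0.95\cdot0.485>0.45$. Some fixed $A\in\mathcal A$ must then give expected minority error at least $0.45$. ∎

## B Proof of Theorem 3.1

### B.1 A Margin Bound

The following is a standard PAC-Bayesian bound (McAllester, 2003). We include a proof of the form we need.

**Lemma B.1.** *Let $n\ge2$ and $\|z\|\le R$. Let $\hat w$ depend on $n$ independent examples $(z_i,y_i)$. Suppose that, almost surely, $\|\hat w\|\le B$ and at most $J$ indices have $y_i\langle\hat w,z_i\rangle\le\frac34$. Then*

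$$\mathbb E\Pr\big(y\langle\hat w,z\rangle\le\tfrac14\big)\le\frac{2J+3+32B^2R^2\log n}{n}.$$

*Proof.* Let $\ell(w)$ and $\hat\ell(w)$ be the population and empirical probabilities that $y\langle w,z\rangle\le\frac12$. For each fixed $w$,

$$\mathbb Ee^{-n\hat\ell(w)}=\big(1-(1-e^{-1})\ell(w)\big)^n\le e^{-n\ell(w)/2}.$$

Take the prior $\mathcal N(0,\sigma^2I)$ and the posterior $Q=\mathcal N(\hat w,\sigma^2I)$, with $\sigma^2=1/(32R^2\log n)$. Their relative entropy is at most $16B^2R^2\log n$. The Donsker–Varadhan and Jensen inequalities give

$$\mathbb E\,\ell(Q)\le2\,\mathbb E\,\hat\ell(Q)+\frac{32B^2R^2\log n}{n}.$$

Under $Q$, a given margin increases by $\frac14$ or more with probability at most $1/n$, and the same holds for a decrease. Hence $\hat\ell(Q)\le(J+1)/n$ and $\Pr(y\langle\hat w,z\rangle\le\frac14)\le\ell(Q)+1/n$. Combining these inequalities proves the lemma. ∎

### B.2 Each Run Is a Proximal Step

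Put $\nu=\mu/T^2$ and $\mu'=\mu-\nu$. Write $X=[Z\ \ E]$ and $N=EE^\top$. By (F1) and $d\ge100nT^4$, we have $\|N-\mu I\|\le\nu/2$ with probability at least $1-2e^{-n/2}$. Fix such an $E$. The pairs $(z_i,y_i)$ remain independent, with their original law. Define

$$N_0=N-\mu'I,\qquad K_0=XX^\top-\mu'I=ZZ^\top+N_0,\qquad S=K_0^{1/2}.$$

Then $\frac\nu2I\preceq N_0\preceq\frac{3\nu}2I$.

In run $t$, optimality gives $v_t=X^\top\alpha$ with $\alpha=r/\mu$. Consequently $h_t-\bar h=XX^\top\alpha-\mu'\alpha=K_0\alpha$. By induction, there are vectors $\omega_t\in\mathbb R^n$, with $\omega_{-1}=\omega_0=0$, such that

$$w_t=X^\top S^{-1}\omega_t,\qquad h_t=S\omega_t,\qquad\omega_t=\bar\omega_t+S\alpha,$$

where $\bar\omega_t=\omega_{t-1}+\theta_t(\omega_{t-1}-\omega_{t-2})$.

Since $\bar h+Xv_t=h_t+\mu'\alpha$, the definition of $r$ reads

$$\mu\,y_i\alpha_i=\big(1-y_ih_{t,i}-\mu'y_i\alpha_i\big)_+.$$

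Its only solution is $y_i\alpha_i=(1-y_ih_{t,i})_+/(\mu+\mu')$. Therefore

$$\omega_t=\bar\omega_t-\nabla F(\omega_t),\qquad F(\omega)=\frac1{2(\mu+\mu')}\sum_{i=1}^n\big(1-y_i(S\omega)_i\big)_+^2.\tag{7}$$

The vector $\omega^*=S^{-1}Zw^*$ satisfies $F(\omega^*)=0$. Since $K_0\succeq ZZ^\top$, it also satisfies $\|\omega^*\|\le\|w^*\|\le1/\gamma$.

### B.3 Acceleration

We apply the usual potential argument (Güler, 1992; Beck and Teboulle, 2009). Let $\tau_t=(t+1)/2$ and $\xi_t=\omega_t+(\tau_t-1)(\omega_t-\omega_{t-1})$, so that $\xi_0=0$. The choice of $\theta_t$ gives $\tau_t\bar\omega_t=(\tau_t-1)\omega_{t-1}+\xi_{t-1}$. Equation (7) then becomes $\xi_t=\xi_{t-1}-\tau_t\nabla F(\omega_t)$. By convexity and $F(\omega^*)=0$, for $t\ge1$,

$$\begin{aligned}\|\xi_{t-1}-\omega^*\|^2-\|\xi_t-\omega^*\|^2&\ge2\tau_t\langle\nabla F(\omega_t),\xi_t-\omega^*\rangle\\&\ge2\tau_t^2F(\omega_t)-2\tau_t(\tau_t-1)F(\omega_{t-1}).\end{aligned}$$

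We have $\tau_1=1$ and $\tau_t(\tau_t-1)\le\tau_{t-1}^2$. Summing gives, for every $t\ge1$,

$$\|\xi_t-\omega^*\|^2+2\tau_t^2F(\omega_t)\le1/\gamma^2.$$

Each $\omega_t$ is a convex combination of $\omega_{t-1}$ and $\xi_t$, so $\|\omega_T\|\le2/\gamma$. Using $\mu+\mu'\le2\mu$, we also obtain

$$\sum_{i=1}^n(1-y_ih_{T,i})_+^2\le\frac{8\kappa}{T^2}.\tag{8}$$

### B.4 From Surrogate Logits to Test Error

Let $\bar\alpha=S^{-1}\omega_T$, so that $w_T=(w_z,w_\epsilon)=(Z^\top\bar\alpha,E^\top\bar\alpha)$. Then

$$\|w_z\|^2+\bar\alpha^\top N_0\bar\alpha=\|\omega_T\|^2\le4/\gamma^2.$$

The bounds on $N_0$, together with $N\preceq\frac32\mu I$, give

$$\|w_z\|\le\frac2\gamma,\qquad\|N_0\bar\alpha\|^2\le\frac{6\kappa}{T^2},\qquad\|w_\epsilon\|^2\le\frac{12T^2}{\gamma^2}.$$

Since $Zw_z=h_T-N_0\bar\alpha$, inequality (8) implies

$$\sum_{i=1}^n(1-y_i\langle w_z,z_i\rangle)_+^2\le\frac{28\kappa}{T^2}.$$

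At most $448\kappa/T^2$ indices therefore have $y_i\langle w_z,z_i\rangle\le\frac34$, and Lemma B.1 applies with $B=2/\gamma$.

On a fresh example, $\langle w_\epsilon,\epsilon\rangle$ has mean zero and variance at most

$$\frac\mu d\cdot\frac{12T^2}{\gamma^2}\le\frac{0.12\,\kappa}{nT^2}.$$

By Chebyshev's inequality, its magnitude reaches $\frac14$ with probability at most $2\kappa/(nT^2)$. A test error requires either this event or $y\langle w_z,z\rangle\le\frac14$. Adding the probability that $E$ violates the bound in Section B.2, we get

$$\mathbb E\Pr\big(y\langle w_T,x\rangle\le0\big)\le\frac1n\left(\frac{898\,\kappa}{T^2}+3+\frac{128R^2\log n}{\gamma^2}\right)+2e^{-n/2}.$$

Every task has $R\ge\gamma$, so the terms $3/n$ and $2e^{-n/2}$ are absorbed into the constant. Finally, the error on a group of probability at least $q$ is at most the overall error divided by $q$. ∎
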